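\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title[ ]{Nonparametric Quantile Regression with Endogeneity and a Three-Valued Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a structural quantile function can be estimated in a nonparametric, nonseparable triangular model with a continuous scalar regressor, a finitely supported instrument, and a possibly censored response. For every smooth first stage, the minimax rate is the modulus of a linear problem built from the first-stage quantile functions. A rank-matching estimator attains this rate without knowing the first stage. We then evaluate the rate. Outside an exceptional lattice family, every first stage that cannot be made additive by transforming the regressor gives the rates of exogenous nonparametric regression, with no logarithmic loss. Three instrument values suffice for this and two never do. With three values, nonadditivity is also necessary, and the classical location first stage needs five. For an open set of first stages, averages of the structural function can be estimated at the $\sqrt n$ rate.
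\end{abstract}

\section{Introduction}

Many endogenous regressors are continuous, while many credible instruments take only a few values. Income, prices and doses vary continuously, but an experiment has a few arms and a benefit schedule has a few tiers. Control variable methods usually bridge this gap with a functional form. The censored quantile instrumental variable estimator of Chernozhukov, Fern\'andez-Val and Kowalski (2015, henceforth CFK) is a leading example. It allows the first stage to be nonadditive in its disturbance and gives the second stage finitely many parameters at each quantile.

CFK note that, for identification not to rest on functional form, the control variable $V$ must vary given the regressor $D$. A discrete instrument meets this condition only barely, since it confines $(D,V)$ to finitely many curves. Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) showed that a structural function with a scalar disturbance can still be identified. Their arguments pass through arbitrarily long chains of comparisons, and in a sample every link of a chain adds noise. It is therefore unclear how much can be learned from data once the parametric second stage is dropped.

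We show that the answer turns on the feature that CFK introduced for flexibility, the nonadditivity of the first stage. Let the instrument take $K$ values and let the structural function have smoothness $s>1$. If $D$ were exogenous, the best pointwise rate would be $n^{-s/(2s+1)}$. Under endogeneity the minimax rates are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
First stage & $K$ & Pointwise rate\\
\hline
Any that is neither additive nor lattice & $\ge3$ & $n^{-s/(2s+1)}$\\
Location model, most favorable shifts & $3$ & $n^{-s/(2s+2)}$\\
Location model, most favorable shifts & $4$ & $(\log n/n)^{s/(2s+1)}$\\
Location model, most favorable shifts & $\ge5$ & $n^{-s/(2s+1)}$\\
Location model, commensurable shifts & any & not identified\\
\hline
\end{tabular}
\end{center}

\noindent A lattice first stage is one whose conditional distribution functions all cross at one point, or line up exactly along an infinite grid. The first row is our main result. It says that endogeneity has no cost in rate when a three-valued instrument acts nonadditively. It covers instruments that raise $D$ for every individual.

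The analysis has two parts. The first reduces the nonlinear statistical problem, for an arbitrary first stage, to a question about one function $f$: how much can $f$ oscillate if $f(D)$ is nearly a function of $V$? The second answers this question using the maps that match ranks across instrument values. When these maps commute, few chains of comparisons end at distinct points and noise accumulates. When they do not, the chains contain a binary tree, and averaging over its branches makes the noise summable.

\subsection{Literature review.} Newey, Powell and Vella (1999), Chesher (2003) and Imbens and Newey (2009) developed nonparametric control variable methods, relying on continuous instruments for point identification of structural functions or their derivatives. Sunada (2026) gives estimation and uniform inference for an additive outcome equation with a nonseparable first stage, also with a continuous instrument. Blundell and Powell (2007) and CFK incorporated censoring. Newey and Stouli (2021) allow discrete instruments by restricting the functional form of the second stage. Methods based on conditional moment restrictions lead to ill-posed inverse problems (Hall and Horowitz, 2005). With a discrete instrument they supply only finitely many equations for each unknown function.

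The closest work is that of Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015), whose model we use. The latter authors introduced the group generated by the rank-matching maps and applied the theorems of H\"older and Denjoy to identification. Our classification of first stages builds on that idea. Ishihara (2021) and Gunsilius (2023) extend the identification analysis. Torgovitsky (2017) estimates a finite-dimensional version of the model by minimizing a distance from independence. Our criterion is of that type, but the parameter is a function and the weights are chosen from the observed first stage. We know of no published convergence rates for the nonparametric model with a discrete instrument.

Several tools come from elsewhere. The modulus of continuity and the choice of weights by convex duality follow Donoho (1994). Averaging over a tree is the finite-energy flow of the theory of random walks (Lyons, 1983). Diophantine effects like those in the table appear in boxcar deconvolution (Johnstone and Raimondo, 2004). The $\sqrt n$ result uses the variation inequality of Lasota and Yorke (1973). Navas (2011) covers the facts we need about one-dimensional dynamics.

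\subsection{Plan of the paper.} Section \ref{sec:model} gives the model, the estimator and the four theorems. Section \ref{sec:ill} applies them to quantile regression, distribution regression and location-scale first stages. Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{Rank-Matching Quantile Instrumental Variable Regression}\label{sec:model}

\subsection{The Model}

The observed variables $(Y,D,Z)$ are generated by
\begin{eqnarray}
Y&=&\max(Y^*,C),\label{m1}\\
Y^*&=&g(D,\varepsilon),\label{m2}\\
D&=&Q_Z(V).\label{m3}
\end{eqnarray}
The instrument $Z\in\{0,\dots,K-1\}$ is independent of $(\varepsilon,V)$, and $V\sim U(0,1)$. The function $Q_z$ is the quantile function of $D$ given $Z=z$, with inverse $F_z$. Each $g(d,\cdot)$ is an increasing bijection of $\R$, with inverse $G(d,\cdot)$. Endogeneity enters through
$$\Lambda(v,e)=P(\varepsilon\le e\mid V=v).$$
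The functions $g$, $\Lambda$ and $Q_z$ are unknown. The censoring point $C\in[-\infty,0]$ is known, and $C=-\infty$ is the uncensored case. Discrete covariates can be handled by conditioning. Relative to CFK, we drop the parametric second stage and require a scalar disturbance, as in their structural example.

Like CFK, we use fixed trimming: responses are used only when $D$ lies in a compact window $\Db$. With $T=1(D\in\Db)$, the data are $(T_iY_i,D_i,Z_i)_{i\le n}$. Results are reported on an interval $\I\subseteq\Db$. Fix $u\in(0,1)$ and normalize the location of $\varepsilon$ so that $P(\varepsilon\le0\mid D\in\I)=u$. The parameter of interest is
$$q(d)=g(d,0).$$
This is the $u$-quantile of the potential outcome $g(d,\varepsilon)$ in the population with $D\in\I$. It is also the quantile structural function of Imbens and Newey (2009) at an index within $P(D\notin\I)$ of $u$.

\subsection{Generic Estimation}

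Let $\|\cdot\|_s$ be the H\"older norm of order $s>1$ on $\Db$, and let
$$\Gamma=\{\gamma:\ \|\gamma\|_s\le B,\ \gamma\ge C\text{ on }\Db\}$$
be the set of candidate curves. On the window, $P(Y\le q(D)\mid V,Z)=\Lambda(V,0)$ does not depend on $Z$. We test this restriction on observations with the same estimated control variable.

Let $m$ be the size of the smallest instrument cell. Keep the first $m$ observations of each cell and sort them by $D$, writing $(Y_{zj},D_{zj})$ for the $j$th in cell $z$. A \emph{matched pair} is a triple $p=(z,z',j)$ with $z<z'$ and $D_{zj},D_{z'j}\in\Db$. Put
$$\nabla_pf=f(D_{zj})-f(D_{z'j}),\qquad R_p(\gamma)=1\{Y_{zj}\le\gamma(D_{zj})\}-1\{Y_{z'j}\le\gamma(D_{z'j})\}.$$
For a vector $c$ of weights on the matched pairs, define
$$S(\gamma;c)=\frac1{\|c\|_2}\sum_{z<z'}\max_{l\le m}\Big|\sum_{j\le l}c_{zz'j}R_{zz'j}(\gamma)\Big|,$$
with $S(\gamma;0)=0$. Let $\mathcal N=\{i:D_i\in\I\}$, and define
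$$S_0(\gamma)=|\mathcal N|^{-1/2}\Big|\sum_{i\in\mathcal N}[1\{Y_i\le\gamma(D_i)\}-u]\Big|.$$

\begin{algorithm}[Rank matching]\label{alg}
Fix $x\in\I$ and $t\ge1$. 1) For each $i\in\mathcal N$, let $c^i$ minimize the convex function $b_i(c)+t\|c\|_2$, where
$$b_i(c)=\sup_{\|f\|_s\le1}\Big|f(x)-f(D_i)-\sum_pc_p\nabla_pf\Big|.$$
2) Let $\widehat\gamma$ minimize $S_0(\gamma)+|\mathcal N|^{-1}\sum_{i\in\mathcal N}S(\gamma;c^i)$ over $\Gamma$. 3) Report $\widehat q_t(x)=\widehat\gamma(x)$.
\end{algorithm}

Step 1 finds the combination of matched pairs that best connects $x$ to $D_i$, trading bias against noise. It uses only $(D_i,Z_i)_{i\le n}$. The criterion in step 2 takes finitely many values, so its minimum is attained. No density is estimated.

For estimation in the uniform norm, let $\widehat q$ interpolate $\widehat q_t$ linearly between $n$ equally spaced points spanning $\I$, with $t=\sqrt{2\log n}$. For averages we use equal weights: $\check q$ is any minimizer of $S_0(\gamma)+S(\gamma;\mathbf 1)$ over $\Gamma$.

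\subsection{Regularity Conditions for Estimation}

\begin{condition}[Model]\label{a1}
The sample is i.i.d.\ from (\ref{m1})--(\ref{m3}), and $P(Z=z)>0$ for all $z$. Each $F_z$ maps a common open interval $\D$ onto $(0,1)$, is $\lceil s\rceil$ times continuously differentiable, and has a positive derivative.
\end{condition}

\begin{condition}[Trimming]\label{a2}
The intervals $\I\subseteq\Db\subset\D$ are compact and nondegenerate. The intervals $F_z(\Db)$ have a common interior point.
\end{condition}

Write $\overline\V=\bigcup_zF_z(\Db)$ and $\V_{zz'}=F_z(\Db)\cap F_{z'}(\Db)$.

\begin{condition}[Smoothness]\label{a3}
(a) $q\in\Gamma$. (b) On $\Db\times[-B,B]$, the H\"older norm of $G$ of order $s$ is at most $M$, and $\partial_yG$ is $M$-Lipschitz and at least $1/M$. (c) Let $\overline{\mathcal U}$ be the range of $G$ on that rectangle. On $\overline\V\times\overline{\mathcal U}$, the functions $\Lambda$ and $\lambda=\partial_e\Lambda$ are $M$-Lipschitz, and $\lambda\ge1/M$.
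\end{condition}

Part (a) requires the target quantile to be uncensored on the window, although individual responses may be censored. It plays the role of the selector condition in CFK. Part (c) asks for no more smoothness as $s$ grows.

We fix the law of $(D,Z)$, the two intervals and $(u,C,s,B,M)$. Let $\mathcal P$ be the set of second stages $(g,\Lambda)$ that satisfy Assumption \ref{a3}. We take $M$ large enough, given the other fixed quantities, for $\mathcal P$ to contain the Gaussian models in Step 6 of the proof of Theorem \ref{t1}.

The following quantities measure the relevance of the instrument. For $f:\Db\to\R$, put $\nabla_{zz'}f=f\circ Q_z-f\circ Q_{z'}$ and
$$\En(f)^2=\sum_{z<z'}\int_{\V_{zz'}}(\nabla_{zz'}f)^2\,dv.$$
Up to constant factors, $\En(f)^2$ equals $\Ep[T\,\mathrm{Var}(f(D)\mid V,T)]$. The \emph{modulus} of the first stage is
$$\omega(\delta)=\sup\{\osc_\I f:\ \|f\|_s\le1,\ \En(f)\le\delta\},\qquad \osc_\I f=\max_\I f-\min_\I f.$$

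The \emph{rank-matching map} $\tau_{zz'}=Q_{z'}\circ F_z$ sends an individual's regressor under $z$ to the same individual's regressor under $z'$. A \emph{word} is a finite composition of these maps. The words form a group $\G$ acting on $\D$. A word is \emph{admissible} on a set if the set and all its successive images lie in $\Db$. The last assumption is needed only for Theorem \ref{t2}.

\begin{condition}[Expansion]\label{a4}
(a) For any two nonempty open subintervals of $\I$, some admissible word maps a nondegenerate subinterval of the first into the second. (b) Every point of $\I$ has a neighborhood, relative to $\I$, that is mapped into $\I$ by an admissible word with derivative greater than one.
\end{condition}

\subsection{Main Estimation Results}

The first theorem holds whether or not the model is identified. If it is not, $\omega$ does not tend to zero.

\begin{theorem}[Minimax rate for every first stage]\label{t1}
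Under Assumptions \ref{a1}--\ref{a3} there are constants $a,A>0$ with the following properties.

(1) For all $n\ge A$, $x\in\I$ and $1\le t\le r\le\log n$,
$$\sup_{\mathcal P}P\Big\{|\widehat q_t(x)-q(x)|>A\,\frac rt\,\omega\Big(\frac r{\sqrt n}\Big)\Big\}\le Ae^{-r^2}.$$
Consequently, uniformly over $\mathcal P$ and $x\in\I$,
$$\widehat q_1(x)-q(x)=O_P\big(\omega(n^{-1/2})\big),\qquad \sup_\I|\widehat q-q|=O_P\big(\omega(\sqrt{\log n/n})\big).$$

(2) For every $n$ there is an $x\in\I$ such that every estimator $\widetilde q$, even one that knows the first stage, satisfies
$$\sup_{\mathcal P}P\{|\widetilde q-q(x)|\ge a\,\omega(n^{-1/2})\}\ge1/4.$$
\end{theorem}

Thus $\omega(n^{-1/2})$ is the minimax rate at the least favorable point of $\I$. We call it the \emph{pointwise rate}. Nonseparability, censoring and estimation of the control variable do not affect it.

\begin{theorem}[$\sqrt n$ rate for averages]\label{t2}
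Under Assumptions \ref{a1}--\ref{a4}, uniformly over $\mathcal P$,
$$\sup_{\|\phi\|_{BV}\le1}\Big|\int_\I\phi\,(\check q-q)\Big|=O_P(n^{-1/2}),$$
where $\|\cdot\|_{BV}$ is the bounded variation norm.
\end{theorem}

The theorem covers the average of $q$ over any fixed subinterval. After integration by parts, it also covers average derivatives of $q$ with smooth weights that vanish at the ends of $\I$.

\subsection{Nonadditive and additive first stages}

We call the first stage \emph{additive} if there are an increasing bijection $\psi:\D\to\R$ and constants $\mu_z$, with $\mu_0=0$, such that
$$\psi(Q_z(v))=\mu_z+\psi(Q_0(v))\quad\text{for all }z,v.$$
We call it \emph{lattice} if some orbit of $\G$ has no accumulation point in $\D$. Such an orbit is either one point, at which all the $F_z$ agree, or a doubly infinite grid that every $\tau_{zz'}$ shifts by a whole number of steps. Every first stage with $K=2$ is lattice. For $K\ge3$ both properties require exact coincidences among the $F_z$.

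\subsubsection{Nonadditive first stages} The next theorem is our main result.

\begin{theorem}[Exogenous rates]\label{t3}
Under Assumption \ref{a1} the following are equivalent:
\begin{itemize}
\item[(i)] the first stage is neither additive nor lattice;
\item[(ii)] every orbit contains a point $x$ with $w(\bar w(x))\ne\bar w(w(x))$ for some $w,\bar w\in\G$.
\end{itemize}
If they hold, then for every $\I$ and every window $\Db$ that contains a sufficiently large compact subset of $\D$,
$$\omega(\delta)\asymp\delta^{2s/(2s+1)}\qquad(\delta\to0).$$
Hence, under Assumptions \ref{a2} and \ref{a3},
$$\widehat q_1(x)-q(x)=O_P\big(n^{-s/(2s+1)}\big),\qquad\sup_\I|\widehat q-q|=O_P\big((\log n/n)^{s/(2s+1)}\big).$$
\end{theorem}

Neither rate can be improved even when $D$ is known to be exogenous (Stone, 1980, 1982). The window needs to accommodate only finitely many words, which are described in Lemma \ref{l3}. The estimator does not need to know them.

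\subsubsection{Additive first stages} The \emph{location model} is $D=\mu_Z+\eta$ on $\D=\R$, with $\eta=Q_0(V)$. Unless the instrument is irrelevant, we can relabel and rescale so that $\mu_0=0$ and $\mu_1=1$. For $K\ge3$ and integers $\nu$, put
$$\Delta_\nu=\max_{z}\operatorname{dist}(\nu\mu_z,\mathbb Z).$$
The shifts are \emph{badly approximable} if $\inf_{\nu\ge1}\nu^{1/(K-2)}\Delta_\nu>0$. A classical example is $\mu_z=2^{(z-1)/(K-1)}$ for $z\ge1$.

\begin{theorem}[Cost of additivity]\label{t4}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.

(1) If $K=2$, or if $K=3$ and the first stage is additive, then for every window $\omega(\delta)/\delta^{2s/(2s+1)}\to\infty$ as $\delta\to0$.

(2) In the location model, for all shifts and every window,
$$\omega(n^{-1/2})\gtrsim\begin{cases}n^{-s/(2s+2)},&K=3,\\ (\log n/n)^{s/(2s+1)},&K=4,\\ n^{-s/(2s+1)},&K\ge5.\end{cases}$$
The reverse inequality holds for badly approximable shifts and all large windows. If all shifts are rational, then $\omega(0)>0$.
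\end{theorem}

Together, Theorems \ref{t1}, \ref{t3} and \ref{t4} give a characterization. \emph{With a three-valued instrument and a nonlattice first stage, the exogenous pointwise rate is attainable on some window if and only if the first stage is not additive.}

\section{Illustration}\label{sec:ill}

We consider the first stages used by CFK, with $Z\in\{0,1,2\}$, $\D=\R$ and Assumption \ref{a1} in force.

\subsection{Quantile and Distribution Regression}

Let $Q_z(v)=\pi_0(v)+z\pi_1(v)$ and $b=\pi_1\circ\pi_0^{-1}$. Then $\tau_{0z}(d)=d+zb(d)$, and
$$\tau_{01}(\tau_{02}(d))-\tau_{02}(\tau_{01}(d))=b(d)-2b(d+b(d))+b(d+2b(d)).$$
This second difference never vanishes if $b$ is positive and strictly convex, so Theorem \ref{t3} applies. The conditional distributions of $D$ are strictly ordered here, and no two instrument values identify $q$ on their own. The same calculation covers the distribution regression model $F_z(d)=F_0(d-zb(d))$ with a logit or probit $F_0$, because there $\tau_{z0}(d)=d-zb(d)$.

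For example, take $b(d)=1+\kappa\sqrt{1+d^2}$. At $\kappa=0$ the model is not identified. For every $\kappa\in(0,1/2)$ it can be estimated at the exogenous rate. The example also shows that the constants in our bounds cannot be uniform as the first stage approaches additivity.

\subsection{Location-Scale Models}

Let $D=\mu_Z+\sigma_Z\eta$ with $(\mu_0,\sigma_0)=(0,1)$. Then
$$\tau_{01}\circ\tau_{02}-\tau_{02}\circ\tau_{01}=\mu_2(\sigma_1-1)-\mu_1(\sigma_2-1).$$
Theorem \ref{t3} therefore applies whenever the three points $(\mu_z,\sigma_z)$ are not collinear.

Theorem \ref{t2} applies as well. The group contains a nonzero translation, namely the commutator of $\tau_{01}$ and $\tau_{02}$, and a map with slope greater than one. Conjugating the first by powers of the second shows that the translations in $\G$ are dense. Composing the expanding map with translations gives finitely many words that verify Assumption \ref{a4}(b), with images interior to $\I$. Iterating them stretches any subinterval to some fixed length $\ell>0$ or more. For part (a), it then suffices to add words that carry each point of a grid of mesh $\ell/4$ to within $\ell/8$ of every other grid point.

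Only finitely many words and strict inequalities are involved. So Assumption \ref{a4} holds for all large windows, and it survives any perturbation of the $F_z$ that is small enough in $C^1$ on the window.

\section{Conclusion}\label{sec:con}

A nonadditive first stage is a source of information. With three instrument values it can replace a parametric second stage at no cost in rate relative to exogenous nonparametric regression, and no additive first stage can do so.

Our results concern rates under fixed trimming, with $s$ and $B$ given. We have not derived limit distributions or an efficient method for the nonconvex step of Algorithm \ref{alg}. For lattice first stages, and for additive ones beyond the cases in Theorem \ref{t4}, Theorem \ref{t1} characterizes the rate but we have not evaluated it.

\appendix

\section{Notation}

The constant $A$ may change from line to line. It and the constants in $\lesssim$ and $\asymp$ depend only on the quantities fixed in the definition of $\mathcal P$. With $k=\lceil s\rceil-1$, the norm $\|f\|_s$ is the sum of the uniform norms of $f,\dots,f^{(k)}$ and the H\"older constant of $f^{(k)}$ of order $s-k$. Minimizers are chosen measurably.

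We use three elementary facts. First, rescaling $f$, and testing a bump of width $h$ and height $h^s$, give
\begin{equation}\label{e:om}
\omega(a\delta)\le a\,\omega(\delta)\quad(a\ge1),\qquad\omega(\delta)\gtrsim\delta^{2s/(2s+1)}\quad(\delta\le1).
\end{equation}
Second, if $H$ is an interval of length $\ell$, then
\begin{equation}\label{e:int}
\sup_H|\varphi|\lesssim\ell^s\|\varphi\|_s+\ell^{-1/2}\|\varphi\|_{L_2(H)}.
\end{equation}
This follows from Taylor's formula and the equivalence of norms on polynomials of fixed degree. Third, if a word $w$ is admissible on a compact interval $H$, telescoping gives
\begin{equation}\label{e:tel}
f-f\circ w=\sum_{\text{letters }\tau_{zz'}\text{ of }w}(\nabla_{zz'}f)\circ\vartheta\quad\text{on }H.
\end{equation}
Here $\vartheta$ is $F_z$ composed with the preceding letters. It is a $C^{\lceil s\rceil}$ diffeomorphism from $H$ onto a subinterval of $\V_{zz'}$.

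For $\phi$ on $\I$, $\TV(\phi)$ is the essential total variation of its extension by zero to $\R$, and $\|\phi\|_{BV}=\TV(\phi)+\|\phi\|_{L_1}$.

\section{Proof of Theorems 1 and 2}

\subsection{Proof of Theorem 1.}

Let $\mathcal X=(D_i,Z_i)_{i\le n}$. Given $\mathcal X$, the $V_i$, the matched pairs and the weights $c^i$ are fixed, and the $\varepsilon_i$ are independent with distribution functions $\Lambda(V_i,\cdot)$. For $\gamma\in\Gamma$, put $\Phi_\gamma(d)=G(d,\gamma(d))$. Since $\gamma\ge C$,
$$1\{Y_i\le\gamma(D_i)\}=1\{\varepsilon_i\le\Phi_\gamma(D_i)\}\quad\text{whenever }D_i\in\Db.$$
By Assumption \ref{a3}, $\Phi_q=0$, $\|\Phi_\gamma\|_s\lesssim1$ and $|\gamma-q|\le M|\Phi_\gamma|$. Define $\bar R_p$, $\bar S$ and $\bar S_0$ by replacing each indicator with its conditional mean $\Lambda(V_i,\Phi_\gamma(D_i))$.

\medskip
Step 1. This step controls the design. Let $V_{zj}=F_z(D_{zj})$ and $\epsilon_n=Ar/\sqrt n$. Given the instruments, the $V_{zj}$ are uniform order statistics in each cell. Also $\Ep[\Lambda(V,0)\mid D\in\I]=u$. By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, with probability at least $1-Ae^{-r^2}$ we have $m\asymp|\mathcal N|\asymp n$ and
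$$\max_{z,j}|V_{zj}-j/m|+1/m\le\epsilon_n,\qquad\bar S_0(q)\lesssim r.$$
We work on this event. Suppose $v\in\V_{zz'}$ is at distance at least $\epsilon_n$ from both ends of that interval. Then $p=(z,z',\lceil mv\rceil)$ is a matched pair, and
\begin{equation}\label{e:rie}
|\nabla_{zz'}f(v)-\nabla_pf|\lesssim\epsilon_n\|f\|_s.
\end{equation}
For large $n$, each of the two remaining strips can be shifted by $\epsilon_n$ into this region. The shift changes $\nabla_{zz'}f$ by $O(\epsilon_n\|f\|_s)$. Hence
\begin{equation}\label{e:en}
\En(f)\lesssim\Big(\frac1m\sum_p(\nabla_pf)^2\Big)^{1/2}+\epsilon_n\|f\|_s.
\end{equation}

\medskip
Step 2. This step linearizes the moments over the whole of $\Gamma$. For $p=(z,z',j)$,
$$\bar R_p(\gamma)=a_p\nabla_p\Phi_\gamma+O(\epsilon_n),\qquad a_p=\int_0^1\lambda\big(V_{zj},\theta\Phi_\gamma(D_{zj})+(1-\theta)\Phi_\gamma(D_{z'j})\big)\,d\theta.$$
The error comes only from replacing $V_{z'j}$ by $V_{zj}$. We have $a_p\in[1/M,M]$. For fixed $(z,z')$, the sequences $V_{zj}$, $D_{zj}$ and $D_{z'j}$ are bounded and monotone in $j$. Since $\lambda$ and $\Phi_\gamma$ are Lipschitz, $j\mapsto1/a_{zz'j}$ has total variation $O(1)$, uniformly in $\gamma$. Summation by parts and $\epsilon_n\|c\|_1\lesssim r\|c\|_2$ now give, for all $c$ and $\gamma$,
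\begin{equation}\label{e:lin}
\sum_{z<z'}\max_l\Big|\sum_{j\le l}c_{zz'j}\nabla_{zz'j}\Phi_\gamma\Big|\lesssim\|c\|_2\{\bar S(\gamma;c)+r\}.
\end{equation}
The same expansion at $\gamma=q$ gives $\bar S(q;c)\lesssim r$.

\medskip
Step 3. This step controls the noise. Let $W(c)=\sup_\Gamma|S(\gamma;c)-\bar S(\gamma;c)|$. Applying Lemma \ref{l1} to each side of each pair of cells gives $\Ep[\exp(W(c^i)^2/A)\mid\mathcal X]\le2$. By Jensen's inequality, the same bound holds for the average of the $W(c^i)$ over $i\in\mathcal N$. Lemma \ref{l1} also gives it for $\sup_\Gamma|S_0-\bar S_0|$. So both quantities are $O(r)$ with conditional probability at least $1-4e^{-r^2}$. Comparing the criterion at $\widehat\gamma$ and at $q$, we obtain
\begin{equation}\label{e:fit}
\bar S_0(\widehat\gamma)+\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\bar S(\widehat\gamma;c^i)\lesssim r.
\end{equation}

\medskip
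Step 4. This step evaluates the convex program. The unit H\"older ball is symmetric, convex and compact in the uniform norm. By the minimax theorem,
\begin{eqnarray*}
b_i(c^i)+t\|c^i\|_2&=&\sup_{\|f\|_s\le1}\ \inf_c\Big\{f(x)-f(D_i)-\sum_pc_p\nabla_pf+t\|c\|_2\Big\}\\
&=&\sup\Big\{f(x)-f(D_i):\ \|f\|_s\le1,\ \sum_p(\nabla_pf)^2\le t^2\Big\}.
\end{eqnarray*}
By (\ref{e:en}), (\ref{e:om}) and $t\le r$, this is $O(\omega(r/\sqrt n))$.

\medskip
Step 5. This step proves claim (1). Write $\Phi=\Phi_{\widehat\gamma}$. By (\ref{e:lin}),
$$|\Phi(x)-\Phi(D_i)|\lesssim b_i(c^i)+\|c^i\|_2\{\bar S(\widehat\gamma;c^i)+r\}.$$
Averaging over $i$ and using (\ref{e:fit}) and Step 4,
$$\frac1{|\mathcal N|}\sum_{i\in\mathcal N}|\Phi(x)-\Phi(D_i)|\lesssim\frac rt\,\omega(r/\sqrt n).$$
Since $\bar S_0(\widehat\gamma)+\bar S_0(q)\lesssim r$, we also have
\begin{equation}\label{e:nor}
\Big|\frac1{|\mathcal N|}\sum_{i\in\mathcal N}a_{Z_i}(D_i)\Phi(D_i)\Big|\lesssim\epsilon_n,\qquad a_z(d)=\int_0^1\lambda(F_z(d),\theta\Phi(d))\,d\theta.
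\end{equation}
Because $a_z\in[1/M,M]$, the last two displays give $|\Phi(x)|\lesssim(r/t)\,\omega(r/\sqrt n)+\epsilon_n$. The term $\epsilon_n$ is absorbed by (\ref{e:om}). This proves the tail bound.

The pointwise rate follows by taking $t=1$ and using (\ref{e:om}). The uniform rate follows by taking $t=r=\sqrt{2\log n}$ and a union bound over the grid, since the interpolation error is $O(1/n)$.

\medskip
Step 6. This step proves claim (2). Choose $f$ with $\|f\|_s\le1$, $\En(f)\le n^{-1/2}$ and $\osc_\I f\ge\omega(n^{-1/2})/2$. Let $z_-$ and $z_+$ index intervals $F_z(\Db)$ that reach furthest to the left and to the right. Let $\chi$ be a fixed Lipschitz function that rises from $0$ to $1$ inside $\bigcap_zF_z(\Db)$. On $\overline\V$ put
$$\bar f=(1-\chi)\,f\circ Q_{z_-}+\chi\,f\circ Q_{z_+},$$
and extend it by constants. Then $|\bar f|\le1$, its Lipschitz constant is $O(1)$, and
$$\Ep[T\{f(D)-\bar f(V)\}^2]\lesssim\En(f)^2\le1/n.$$

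Let $\xi$ be independent of $(V,Z)$ and normal, with unit variance and $u$-quantile zero. For $\theta\in\{0,\theta_1\}$, with $\theta_1>0$ a small constant, consider
$$g(d,e)=B/2+\theta f(d)+\beta_\theta+e,\qquad\varepsilon=\xi-\theta\bar f(V)-\beta_\theta.$$
Here $\beta_\theta\in[-\theta,\theta]$ is chosen so that $P(\varepsilon\le0\mid D\in\I)=u$. Both models are in $\mathcal P$, with $\overline{\mathcal U}\subseteq[-2B,2B]$.

Under them $Y^*=B/2+\theta\{f(D)-\bar f(V)\}+\xi$. The Kullback--Leibler divergence between the two laws of the data is therefore at most $A\theta_1^2\le1/2$, and their total variation distance is at most $1/2$. The two targets differ by $\theta_1f+\beta_{\theta_1}$. At some $x\in\I$ this has absolute value at least $\theta_1\omega(n^{-1/2})/4$. Le Cam's two-point bound completes the proof. $\square$

\subsection{Proof of Theorem 2}

Write $\Phi=\Phi_{\check q}$, and define
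$$\|f\|_*=\max_{z<z'}\ \sup_{H}\Big|\int_H\nabla_{zz'}f\Big|,$$
where $H$ ranges over subintervals of $\V_{zz'}$. Step 3 above, with $c=\mathbf 1$, gives $\bar S_0(\check q)+\bar S(\check q;\mathbf 1)=O_P(1)$. Then (\ref{e:lin}) and (\ref{e:rie}) give $\|\Phi\|_*=O_P(n^{-1/2})$. Let $\bar\Phi$ be the mean of $\Phi$ over $\I$. Lemma \ref{l2}, applied to $\phi$ minus its mean, yields
\begin{equation}\label{e:bv}
\sup_{\|\phi\|_{BV}\le1}\Big|\int_\I\phi\,(\Phi-\bar\Phi)\Big|=O_P(n^{-1/2}).
\end{equation}

Relation (\ref{e:nor}) also holds for this $\Phi$. The functions $a_z\Phi$ have variation $O(1)$. By integration by parts, replacing the empirical law of $(D,Z)$ in (\ref{e:nor}) with the true law costs $O_P(n^{-1/2})$. So $\int_\I\phi_0\Phi=O_P(n^{-1/2})$, where $\phi_0=\sum_zP(Z=z)F_z'a_z$. This function is bounded away from zero and has variation $O(1)$. Hence (\ref{e:bv}) gives $\bar\Phi=O_P(n^{-1/2})$, and (\ref{e:bv}) holds with $\bar\Phi$ removed. Finally,
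$$\check q(d)-q(d)=\Phi(d)\Big/\int_0^1\partial_yG\big(d,(1-\theta)q(d)+\theta\check q(d)\big)\,d\theta.$$
The denominator is bounded below and has Lipschitz constant $O(1)$, so it can be absorbed into $\phi$. $\square$

\subsection{Lemma on Weighted Empirical Processes}

\begin{lemma}\label{l1}
Fix $(v_i,d_i)\in\overline\V\times\Db$ and weights $c_i$, for $i\le k$, with $\|c\|_2=1$. Let $\varepsilon_i\sim\Lambda(v_i,\cdot)$ be independent, and put
$$W=\sup_{\gamma\in\Gamma,\ l\le k}\Big|\sum_{i\le l}c_i\big[1\{\varepsilon_i\le\Phi_\gamma(d_i)\}-\Lambda(v_i,\Phi_\gamma(d_i))\big]\Big|.$$
Then $\Ep\exp(W^2/A)\le2$.
\end{lemma}

\textbf{Proof of Lemma \ref{l1}.} Changing $\varepsilon_i$ changes $W$ by at most $|c_i|$. By the bounded differences inequality, it suffices to show that $\Ep W\lesssim1$.

We first pass to an i.i.d.\ sample. Draw $k$ indices independently and uniformly from $\{1,\dots,k\}$. Attach $\varepsilon_i$ to the first occurrence of index $i$, and independent copies of it to later occurrences. The resulting pairs $(I,\varepsilon)$ are i.i.d. Let $W'$ be the supremum over $(\gamma,l)$ of the absolute sum, over these pairs, of
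$$f_{\gamma,l}(I,\varepsilon)=c_I1\{I\le l\}\big[1\{\varepsilon\le\Phi_\gamma(d_I)\}-\Lambda(v_I,\Phi_\gamma(d_I))\big].$$
Given $(\varepsilon_i)_{i\le k}$, the expectation of this sum is the sum in $W$ multiplied by $1-(1-1/k)^k\ge1/2$. By Jensen's inequality, $\Ep W\le2\Ep W'$.

The functions $f_{\gamma,l}$ have mean zero and envelope $|c_I|$, whose $L_2$ norm is $k^{-1/2}$. Corollary 19.35 of van der Vaart (1998) bounds the expected supremum of an i.i.d.\ empirical process by a constant times the bracketing entropy integral up to the $L_2$ norm of the envelope. After a change of variable this gives
$$\Ep W'\lesssim\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon k^{-1/2},\{f_{\gamma,l}\},L_2)}\,d\epsilon.$$
The functions $\Phi_\gamma$ lie in a H\"older ball, so they have a uniform $\epsilon^2$-net of log-cardinality $O(\epsilon^{-2/s})$. Because $\lambda\le M$, the net brackets the term in square brackets with conditional $L_2$ width $O(\epsilon)$ for every value of $I$. The indicators $1\{I\le l\}$ need $O(\epsilon^{-2})$ brackets of $L_2$ width $\epsilon$ under the probabilities $c_i^2$. The entropy in the display is thus $O(\epsilon^{-2/s})$. The integral is finite because $s>1$. $\square$

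\subsection{Lemma on Expanding First Stages}

\begin{lemma}\label{l2}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, $|\int_\I\phi f|\lesssim\|\phi\|_{BV}\|f\|_*$ for all continuous $f$ on $\Db$ and all $\phi$ of bounded variation with $\int_\I\phi=0$.
\end{lemma}

\textbf{Proof of Lemma \ref{l2}.} Step 1. We build an operator that moves mass along words. Let $w$ be admissible on a compact interval $H\subseteq\I$, with $w(H)\subseteq\I$. Let $\chi:\I\to[0,1]$ be Lipschitz and vanish off $H$. Define $L_{w,\chi}\phi=(\chi\phi/w')\circ w^{-1}$ on $w(H)$, and zero elsewhere. For a constant $A_{w,\chi}$,
\begin{eqnarray*}
\TV(L_{w,\chi}\phi)&\le&\int(\chi/w')\,|d\phi|+A_{w,\chi}\|\phi\|_{L_1},\\
\Big|\int f\,(\chi\phi-L_{w,\chi}\phi)\Big|&=&\Big|\int\chi\phi\,(f-f\circ w)\Big|\ \le\ A_{w,\chi}\|\phi\|_{BV}\|f\|_*.
\end{eqnarray*}
The first line is the product rule. The second follows from (\ref{e:tel}), a change of variable and integration by parts.

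By Assumption \ref{a4}(b) and compactness, there are finitely many such pairs $(w,\chi)$ with $\sum\chi=1$ and $\min w'>1$. Let $L_0$ be the sum of their operators. Next enumerate, by $k\ge1$, all pairs $(w,H)$ as above in which $H$ has rational endpoints. For each, take $\chi\le1/2$ positive on the interior of $H$, and put $L_k\phi=(1-\chi)\phi+L_{w,\chi}\phi$.

Let $L=\sum_{k\ge0}\pi_kL_k$, with positive weights that sum to one. If the $\pi_k$ for $k\ge1$ are small enough, then for some $\theta<1$,
\begin{equation}\label{e:ly}
\TV(L\phi)\le\theta\TV(\phi)+A\|\phi\|_{L_1},\qquad\Big|\int f\,(\phi-L\phi)\Big|\le A\|\phi\|_{BV}\|f\|_*.
\end{equation}
The operator $L$ is positive and preserves integrals, so it does not increase the $L_1$ norm.

\medskip
Step 2. We invert $\mathrm{Id}-L$ on the Banach space $BV_0$ of functions with bounded variation and zero integral. A nonzero $\phi\in BV_0$ is positive on one open interval and negative on another. By Assumption \ref{a4}(a), there is a $k\ge1$ such that $L_k\phi_+$ and $L_k\phi_-$ are positive on a common interval. Hence
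\begin{equation}\label{e:str}
\|L\phi\|_{L_1}<\|\phi\|_{L_1}.
\end{equation}

We claim that $\|\phi\|_{BV}\lesssim\|\phi-\beta L\phi\|_{BV}$ on $BV_0$, uniformly in $\beta\in[0,1]$. Otherwise there are $\phi_j$ and $\beta_j$ with $\|\phi_j\|_{BV}=1$ and $\phi_j-\beta_jL\phi_j\to0$ in $BV_0$. By (\ref{e:ly}), $\|\phi_j\|_{L_1}$ stays away from zero. Helly's selection theorem gives a subsequence converging in $L_1$ to a nonzero $\phi\in BV_0$ with $\phi=\beta L\phi$ for some $\beta\in[0,1]$. This contradicts (\ref{e:str}).

By the claim, a Neumann series carries the invertibility of $\mathrm{Id}-\beta L$ from $\beta=0$ to $\beta=1$ in finitely many steps. Applying the second inequality in (\ref{e:ly}) to $(\mathrm{Id}-L)^{-1}\phi$ proves the lemma. $\square$

\section{Proof of Theorem 3}

Step 1. This step proves the equivalence. An additive first stage has a commutative group. In a lattice first stage, the group acts on one orbit trivially or by shifts. So (ii) implies (i). Conversely, under (i), take $J$, $w_1$ and $w_2$ from Lemma \ref{l3} below. Every orbit contains a point $x\in J$. The points $w_1(w_2(x))$ and $w_2(w_1(x))$ lie in the disjoint sets $w_1(J)$ and $w_2(J)$, which gives (ii).

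\medskip
Step 2. This step reduces the bound on $\omega$ to the interval $J$. By Lemma \ref{l3} and compactness, $\I$ is covered by finitely many compact intervals, each mapped into $J$ by some word. Take any window for which these words are admissible on their intervals, and $w_1,w_2$ are admissible on $J$.

Let $\|f\|_s\le1$ and $\En(f)\le\delta$, with $\delta$ small. Put $h=\delta^{2/(2s+1)}$, so that $h^s=h^{-1/2}\delta$. By (\ref{e:int}), $\sup_{\V_{zz'}}|\nabla_{zz'}f|\lesssim h^s$. By (\ref{e:tel}), therefore,
$$\osc_\I f\le\osc_Jf+O(h^s).$$
In view of (\ref{e:om}), it remains to show that $\osc_Jf\lesssim h^s$.

\medskip
Step 3. This step spreads a point mass over a tree. For $x\in J$, let $P_k^x$ be the uniform distribution on the $2^k$ points $w_{i_k}\circ\dots\circ w_{i_1}(x)$, with $i_j\in\{1,2\}$. Put $\varphi=f-(f\circ w_1+f\circ w_2)/2$ on $J$. By (\ref{e:tel}), $\|\varphi\|_s\lesssim1$ on $J$ and $\|\varphi\|_{L_2(J)}\lesssim\delta$. Telescoping gives
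\begin{equation}\label{e:tree}
f(x)=\sum_{k<N}P_k^x\varphi+P_N^xf.
\end{equation}
The $2^N$ images of $J$ at depth $N$ are disjoint subintervals of $J$, and $f$ is $1$-Lipschitz. So for $x,y\in J$,
\begin{equation}\label{e:end}
|P_N^xf-P_N^yf|\le2^{-N}|J|.
\end{equation}

Choose $\rho\in(0,1)$ smaller than the distance between $w_1(J)$ and $w_2(J)$, and smaller than $w_1'$ and $w_2'$ on $J$. By induction, the images of $J$ at depth $j$ are at least $\rho^j$ apart. For $j\le k$, each has $P_k^x$-mass $2^{-j}$. With $\alpha=\log2/\log(1/\rho)$, every interval $H$ of length at most $h$ therefore satisfies
\begin{equation}\label{e:mass}
P_k^x(H)\lesssim2^{-k}+h^\alpha.
\end{equation}

\medskip
Step 4. This step sums over the levels of the tree. At level $k$, partition $J$ into equal intervals $H$ of length $\ell_k\le h$, with $\ell_k\asymp h/(k+1)^2$. By (\ref{e:int}), the Cauchy--Schwarz inequality and (\ref{e:mass}),
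\begin{eqnarray*}
|P_k^x\varphi|&\lesssim&\ell_k^s+\ell_k^{-1/2}\sum_HP_k^x(H)\|\varphi\|_{L_2(H)}\ \lesssim\ \ell_k^s+\ell_k^{-1/2}\,\delta\,\max_HP_k^x(H)^{1/2}\\
&\lesssim&h^s\big\{(k+1)^{-2}+(k+1)(2^{-k/2}+h^{\alpha/2})\big\}.
\end{eqnarray*}
Take $N=\lceil s\log_2(1/h)\rceil$. The sum of the terms in braces over $k<N$ is bounded, because $N^2h^{\alpha/2}\to0$. Now (\ref{e:tree}) and (\ref{e:end}) give $\osc_Jf\lesssim h^s$. The estimation rates follow from Theorem \ref{t1}. $\square$

\subsection{Lemma on Branching}

We use two classical results; see Navas (2011).

\emph{H\"older's theorem.} Suppose a group of increasing homeomorphisms of $\R$ has dense orbits, and no element other than the identity has a fixed point. Then an increasing homeomorphism conjugates it to a group of translations.

\emph{Denjoy's theorem.} Every orbit of a $C^2$ circle diffeomorphism with irrational rotation number is dense.

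We also use the standard fact that an increasing $C^k$ diffeomorphism of an open interval without fixed points becomes $x\mapsto x\pm1$ on $\R$ after a $C^k$ change of coordinate.

\begin{lemma}\label{l3}
Suppose Assumption \ref{a1} holds and the first stage is neither additive nor lattice. Then there are a compact interval $J\subset\D$, whose interior meets every orbit, and words $w_1,w_2$ such that $w_1(J)$ and $w_2(J)$ are disjoint subsets of $J$.
\end{lemma}

\textbf{Proof of Lemma \ref{l3}.} Identify $\D$ with $\R$. A finite supremum or infimum of an orbit would be fixed by $\G$, and the first stage would be lattice. So all orbits are unbounded in both directions. Each orbit then contains a point $y$ with $y<0\le\tau_{zz'}(y)$ for some $z,z'$. It therefore meets the compact interval $[0,\max_{z,z'}\tau_{zz'}(0)]$.

By compactness and Zorn's lemma, there is a minimal nonempty closed invariant set $\M$. Its accumulation points form a closed invariant subset, which is nonempty because the first stage is not lattice. Hence $\M$ has no isolated points. Collapse the closure of each component of $\R\setminus\M$ to a point. This gives a continuous nondecreasing surjection $\psi:\R\to\R$ whose fibers are compact and meet $\M$. The group acts on the image by increasing homeomorphisms, and all orbits there are dense. There are two cases.

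\medskip
Case 1. Some induced map $\sigma$ has a fixed point and is not the identity. Then $\{y:\sigma(y)\ne y\}$ has a component $(a,b)$ with a finite endpoint. By symmetry let $a$ be finite. Inverting $\sigma$ if necessary, let $\sigma(y)<y$ on $(a,b)$.

Choose an induced map $\bar\sigma$ with $\bar\sigma(a)\in(a,b)$, and put $J_0=[a,b']$ with $\bar\sigma(a)<b'<b$. As $k\to\infty$, the interval $\sigma^k(J_0)$ shrinks to $a$, and $\bar\sigma(\sigma^k(J_0))$ shrinks to $\bar\sigma(a)$. For large $k$ they are disjoint subsets of $J_0$. The interval $J=\psi^{-1}(J_0)$ and the corresponding two words have the required properties.

\medskip
Case 2. No induced map other than the identity has a fixed point. We show that this is impossible. By H\"older's theorem, we may choose $\psi$ so that $\psi\circ\tau_{0z}=\psi+\mu_z$. If $\M=\R$, then $\psi$ is a bijection and the first stage is additive. So $\M\ne\R$.

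The induced orbits are dense, so two shifts, say $\mu_1$ and $\mu_2$, are rationally independent. Choose a $C^2$ coordinate in which $\tau_{01}(x)=x\pm1$, and write $\tau=\tau_{02}$. The commutator of these two maps preserves every fiber of $\psi$. It therefore fixes the endpoints of the fibers, which make up $\M$. Thus $\tau(x+1)-\tau(x)-1$ vanishes on $\M$. Since $\M$ has no isolated points, its first two derivatives vanish on $\M$ too.

Take $x_0\in\M$, and extend the restriction of $\tau$ to $[x_0,x_0+1]$ by the rule $\widetilde\tau(x+1)=\widetilde\tau(x)+1$. The extension is $C^2$ and agrees with $\tau$ on $\M$. It defines a circle diffeomorphism with irrational rotation number $\pm\mu_2/\mu_1$ that preserves the proper closed set $\M/\mathbb Z$. This contradicts Denjoy's theorem. $\square$

\section{Proof of Theorem 4}

Changes of coordinate of class $C^{\lceil s\rceil}$ alter H\"older and $L_2$ norms on compact sets by bounded factors, so we use them freely.

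\medskip
Step 1. This step reduces claim (1) to a single map. We show that either $\omega(0)>0$, or the following holds. There is a $C^{\lceil s\rceil}$ diffeomorphism $\tau$ of $(0,1)$ or of the circle, and a compact interval or circle $X$, such that $\En(f)\lesssim\|f-f\circ\tau\|_{L_2(X)}$. Moreover, there is a nonperiodic point $x$, coming from the interior of $\I$, for which
$$\rho_k=(\tau^k)'(x)\text{ is bounded over }k\in\mathbb Z.$$

Let $K=2$. Use the coordinate $F_0$, and take $\tau=\tau_{01}$ and $X=\Db$. If $\tau$ is the identity on $\I$, a bump inside $\I$ shows that $\omega(0)>0$. Otherwise $\I$ contains an open interval $H$ with disjoint iterates. Then $\int_H\sum_k(\tau^k)'\le1$, and almost every $x\in H$ will do.

Let $K=3$ and let the first stage be additive. If $\mu_1$ and $\mu_2$ are rationally dependent, then $\G$ is trivial or is generated by one map without fixed points. A sine function in the coordinate that makes this map a translation shows that $\omega(0)>0$.

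Otherwise make $\tau_{01}$ a unit translation, and consider only $f$ of period one. The map $\tau=\tau_{02}$ commutes with $\tau_{01}$ and descends to the circle $X$, with irrational rotation number. To find $x$ we use an argument usually credited to Ma\~n\'e. Such a circle map is uniquely ergodic, so $k^{-1}\log(\tau^k)'$ converges uniformly to a constant as $|k|\to\infty$. The constant is zero because $\int_X(\tau^k)'=1$.

Fix $y$ and $\epsilon>0$. Let $k_\epsilon$ maximize $\log(\tau^k)'(y)-\epsilon|k|$ over $k\in\mathbb Z$, and put $y_\epsilon=\tau^{k_\epsilon}(y)$. By the chain rule, $\log(\tau^j)'(y_\epsilon)\le\epsilon|j|$ for all $j$. At a limit point of $y_\epsilon$ as $\epsilon\to0$, all the derivatives $(\tau^j)'$ are at most one. They are then bounded at each point of its orbit, which is dense. We take $x$ on that orbit.

\medskip
Step 2. This step proves claim (1). Fix an integer $L\ge1$ and a smooth function $\kappa$ supported in $(-1,1)$, with $\kappa(0)=1$. Let $\iota_{kl}=1$ if $\rho_j\ge2^{-l}$ for all $j$ between $0$ and $k$ inclusive, and let $\iota_{kl}=0$ otherwise. For $h$ small enough given $L$, the images of $H=[x-2^Lh,x+2^Lh]$ under $\tau^k$, $|k|\le2^L$, are disjoint. Define
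$$f(\tau^k(y))=h^s\big(1-2^{-L}|k|\big)\sum_{l=1}^L\iota_{kl}\,\kappa\Big(\frac{y-x}{2^lh}\Big),\qquad y\in H,\ |k|\le2^L,$$
and $f=0$ elsewhere. The bounds below hold for $h$ small given $L$, with constants that do not depend on $L$.

We have $f(x)=Lh^s$, and $f$ vanishes somewhere on $\I$. For $j\le\lceil s\rceil$, the $j$th derivative of the term indexed by $(k,l)$ is $O(h^s(2^l\rho_kh)^{-j})$. Its H\"older norm is therefore $O((2^l\rho_k)^{-s})$. The term is present only if $2^l\rho_k\ge1$, so the sum of these bounds over $l$ is $O(1)$. The supports for different $k$ are disjoint, so $\|f\|_s\lesssim1$.

On $\tau^k(H)$, the function $f-f\circ\tau$ is the difference between the formulas for $k$ and $k+1$. The change in $1-2^{-L}|k|$ contributes $O(L2^{-L}h^s)$ on a set of total length $O(4^Lh)$. This part has $L_2$ norm $O(Lh^{s+1/2})$.

For each $l$, the indicator $\iota_{kl}$ changes at no more than two values of $k$. At such a value $\min(\rho_k,\rho_{k+1})<2^{-l}$. If $\tau^k(H)$ meets $X$, then $\rho_k\asymp\rho_{k+1}$. The affected term then has height $O(h^s)$ and support of length $O(h)$. These terms also have total $L_2(X)$ norm $O(Lh^{s+1/2})$.

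So $\En(f)\lesssim\delta:=Lh^{s+1/2}$. For all small $\delta$,
$$\omega(\delta)\gtrsim Lh^s=L^{1/(2s+1)}\delta^{2s/(2s+1)}.$$
Since $L$ is arbitrary, claim (1) follows.

\medskip
Step 3. This step counts small divisors for claim (2). Put $k=K-2$. Order the integers $1,\dots,N$ as $\nu_1,\dots,\nu_N$ so that $\Delta_{\nu_j}$ is nondecreasing. Consider the $N+1$ points $\nu(\mu_2,\dots,\mu_{K-1})$, $0\le\nu\le N$, of the torus $\R^k/\mathbb Z^k$.

Divide the torus into $\lfloor(N/j)^{1/k}\rfloor^k$ equal cubes. One cube contains at least $j+1$ of the points. Taking differences gives
$$\Delta_{\nu_j}\le2(j/N)^{1/k}.$$
For badly approximable shifts, the points are separated by a constant times $N^{-1/k}$. A volume comparison then gives $\Delta_{\nu_j}\gtrsim(j/N)^{1/k}$. Put
$$\Sigma_N=\sum_{j\le N}(N/j)^{2/k}.$$
This sum has order $N^2$, $N\log N$ or $N$ for $K=3$, $K=4$ or $K\ge5$, respectively. With $\delta=n^{-1/2}$, choose $N$ so that $N^{-s}\asymp\delta\,\Sigma_N^{1/2}$. Then $N^{-s}$ has the order stated in the theorem.

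\medskip
Step 4. This step proves the lower bound in claim (2). Fix $x\in\I$ and let
$$f(d)=\sum_{j\le N}(N/j)^{2/k}\cos\{2\pi\nu_j(d-x)\}.$$
The mean of $\cos\{2\pi\nu(d-x)\}$ over $\I$ is below one by a margin that is uniform in $\nu\ge1$. So $\osc_\I f\gtrsim\Sigma_N$. Also $\|f\|_s\lesssim N^s\Sigma_N$. The window is covered by finitely many periods, so Parseval's identity and Step 3 give
$$\En(f)^2\lesssim\sum_{j\le N}(N/j)^{4/k}\Delta_{\nu_j}^2\lesssim\Sigma_N.$$
Rescaling $f$ yields $\omega(\delta)\gtrsim\min(N^{-s},\delta\,\Sigma_N^{1/2})\asymp N^{-s}$. If all shifts are rational, some $\Delta_\nu$ with $\nu\ge1$ is zero, and the corresponding cosine shows that $\omega(0)>0$.

\medskip
Step 5. This step proves the upper bound in claim (2). Let the window contain $[-1,1]$ and every $[\mu_z,\mu_z+1]$. Let $\|f\|_s\le1$ and $\En(f)\le\delta$. Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot+j)=1$. The function $\widetilde f=\sum_j(\chi f)(\cdot+j)$ has period one and H\"older norm $O(1)$. On the window,
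$$\widetilde f(d)-f(d)=\sum_j\chi(d+j)\{f(d+j)-f(d)\}.$$
Telescoping in unit steps gives $\|\widetilde f-f\|_{L_2(\Db)}\lesssim\delta$. By (\ref{e:int}), $\sup_{\Db}|\widetilde f-f|\lesssim\delta^{2s/(2s+1)}\lesssim N^{-s}$.

It also follows that $\|\widetilde f(\cdot+\mu_z)-\widetilde f\|_{L_2[0,1]}\lesssim\delta$ for each $z$. The Fourier coefficients $f_\nu$ of $\widetilde f$ therefore satisfy $\sum_\nu\Delta_\nu^2|f_\nu|^2\lesssim\delta^2$. A de la Vall\'ee Poussin mean of degree at most $N$ approximates $\widetilde f$ uniformly within $O(N^{-s})$, and its coefficients are bounded by $|f_\nu|$. By the Cauchy--Schwarz inequality and Step 3,
$$\osc_\I f\lesssim N^{-s}+\sum_{1\le|\nu|\le N}|f_\nu|\lesssim N^{-s}+\delta\,\Sigma_N^{1/2}\asymp N^{-s}.\qquad\square$$

\end{document}
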